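# The Zeros of the Envelope-Jet Penalty in Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelope-jet penalty of Golpashin, Puthumanaillam, Ornik, and Conway tests a candidate value function with globally touching paraboloids. We determine which functions pass. On a bounded domain, with unrestricted anchors and positive definite curvatures, the zeros of the penalty are exactly the limits of value functions of controlled Markov chains with the prescribed drift, at most the prescribed covariance, and jumps of any size. On the whole space, with a finite band of curvatures, there is a least and a greatest zero. They are the optimistic and pessimistic values of a problem in which variance is traded at prices set by the band. We deduce a criterion for uniqueness and a sharp bound on the size of the zero set.

## 1. Introduction

Value functions of controlled diffusions solve degenerate elliptic Hamilton–Jacobi–Bellman (HJB) equations in the viscosity sense [4]. A small mean-square residual does not single out this solution, and trained networks do converge to wrong ones [10]. Golpashin et al. [7] therefore penalize violations of the viscosity inequalities at the contact points of Moreau envelopes. Under structural and asymptotic assumptions, they prove that limits of their critics pass the sampled tests. They observe that such a limit might not be a viscosity solution, and they bound the undetected residual in terms of the candidate's own semijets [7, App. C].

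Here we ask: *if a function has zero envelope-jet penalty, of which control problem is it the value?*

The answer comes from duality. A globally touching paraboloid is a Lagrange multiplier for the first two moments of a transition law, so the tests retain nothing else about the noise. Theorem 3.2 identifies the zeros with the values of all models that respect these moment constraints. Theorem 3.6 finds the extreme zeros for the finite curvature bands used in practice. For control-independent noise, such a band identifies the value function exactly when there is no noise and the value function is $C^{1,1}$ with curvature no larger than the band allows. Theorem 3.8 gives the exact worst-case radius of the zero set. When noise is present, this radius does not tend to zero as the band widens.

Barles and Souganidis [1] and Kushner and Dupuis [12] show that limits of consistent monotone schemes are viscosity solutions. We use their argument for the easy implications, and Theorem 3.2 supplies a converse for restricted tests. The one-step duality is the one behind sharp Chebyshev inequalities [9]. The link between global contact and jump operators goes back to Courrège; see Guillen and Schwab [8]. Caffarelli and Souganidis [3] test uniformly elliptic equations with paraboloids touching on small balls of fixed radius, and Kohn and Serfaty [11] build games from a choice of gradient and Hessian.

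On the control side, Buckdahn et al. [2] control the jumps of a martingale with fixed variance. Nendel et al. [13] obtain a first-order correction from Wasserstein uncertainty, and Criens et al. [5] represent extremal solutions of equations with measurable coefficients. We know of no earlier description of the functions that pass envelope tests.

Section 2 fixes the setting, Section 3 states the results, and Section 4 treats two examples. The main proofs are in the appendix.

## 2. Problem Formulation and Background

### 2.1. The HJB operator

Let $\Omega$ be either a bounded open subset of $\mathbb R^n$ or $\mathbb R^n$ itself. For drift $f$, covariance $a=\Sigma\Sigma^\top$, and running cost $\ell$, set
$$
H(x,p,A;c)=\ell(x,c)+p\cdot f(x,c)+\tfrac12\operatorname{tr}(a(x,c)A),
$$
$$
G(x,p,A)=\min_{c\in U}H(x,p,A;c),\qquad F(x,r,p,A)=\beta r-G(x,p,A).
$$
We write $\mathbb S_{++}(n)$ for the symmetric positive definite matrices and $\|z\|_M^2=z^\top Mz$.

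**Assumption 2.1.**

(i) $\beta>0$, $U$ is a compact metric space, and $f,a,\ell$ are bounded and continuous on $\overline\Omega\times U$.

(ii) For each $x$, the set $\{(f,a,\ell)(x,c):c\in U\}$ is convex.

Condition (ii) can always be arranged by allowing randomized actions and averaging the coefficients. This changes neither $F$ nor the penalty below.

### 2.2. Envelope-jet penalty

**Assumption 2.2.** The curvature set $\mathcal K\subset\mathbb S_{++}(n)$ is convex. The law $\nu_{\mathcal M}$ is carried by $\mathcal K$ and charges each nonempty relatively open subset of it. The anchor law $\nu_X$ is equivalent to Lebesgue measure on $\mathbb R^n$.

Let $\mathcal P$ be the set of quadratic polynomials with Hessian $-M$ for some $M\in\mathcal K$. Up to a constant, each has the form $\phi(y)=-\frac12\|y-x\|_M^2$ for a unique *anchor* $x\in\mathbb R^n$.

**Definition 2.3** (after [7, §2.5]). Let $V$ be bounded and continuous on $\overline\Omega$, and let $\phi\in\mathcal P$. A *lower contact* is a minimizer of $V-\phi$ over $\overline\Omega$, and an *upper contact* is a maximizer of $V+\phi$. A contact $\zeta$ is *acceptable* if $\zeta\in\partial\Omega$ or if, respectively,
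$$
F(\zeta,V(\zeta),\nabla\phi(\zeta),-M)\ge0,\qquad F(\zeta,V(\zeta),-\nabla\phi(\zeta),M)\le0. \tag{2.1}
$$
Select a contact of each kind measurably in $(x,M)$. The penalty $\mathcal J(V)$ is the $\nu_X\otimes\nu_{\mathcal M}$-mean of the total amount by which (2.1) fails at the selected interior contacts. We put $\mathcal Z=\{V:\mathcal J(V)=0\}$.

**Lemma 2.4.** *The following are equivalent:*

(i) *$V\in\mathcal Z$;*

(ii) *every $\phi\in\mathcal P$ has an acceptable lower contact and an acceptable upper contact;*

(iii) *whenever a lower or upper contact is unique, it is acceptable.*

*If $\mathcal K$ is a convex cone containing $I$, they imply that all contacts are acceptable.*

*Proof.* Contacts are locally bounded in $(x,M)$, and a limit of acceptable contacts is an acceptable contact. Under (i), the selected contacts are acceptable for a dense set of pairs $(x,M)$. This gives (ii), which implies (iii).

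For fixed $M$, the function $x\mapsto\min_\zeta\{V(\zeta)+\frac12\|x-\zeta\|_M^2\}$ is semiconcave, hence differentiable almost everywhere. At a point of differentiability its gradient equals $M(x-\zeta)$ for every minimizer $\zeta$, so the lower contact is unique. The same holds for upper contacts. Thus (iii) implies (i) by Fubini's theorem.

For the last assertion, replace $\phi$ by $\phi-\eta\|\cdot-\zeta\|^2$, which makes the contact $\zeta$ unique, and let $\eta\downarrow0$. ∎

**Remark 2.5.** If $0\preceq b\preceq a$, then $\operatorname{tr}(bM)\le\operatorname{tr}(aM)$. Hence every bounded continuous viscosity solution of the equation with covariance $b$ belongs to $\mathcal Z$. This includes $b=a$ and $b=0$.

## 3. Methodology and Main Results

Assumptions 2.1 and 2.2 are in force from now on. We treat the two settings of [7] in turn: exit-time problems, and discounted problems without boundary.

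### 3.1. Zeros as value functions of Markov chains

Let $\Omega$ be bounded, and extend the boundary datum to $g\in C(\overline\Omega)$.

**Definition 3.1.** An *$\varepsilon$-chain* has a finite $\varepsilon$-dense state set $X\subset\overline\Omega$ and a finite $\varepsilon$-dense control set $U'\subset U$. It stops at states within distance $\varepsilon$ of $\partial\Omega$. At every other state $x$, each $c\in U'$ determines a nonnegative measure $q=q_{x,c}$ of jump rates on $X$ such that
$$
\Big\|\int(y-x)\,dq-f(x,c)\Big\|\le\varepsilon,\qquad
\int\|y-x\|_M^2\,dq\le\operatorname{tr}\big(M(a(x,c)+\varepsilon I)\big)\quad\forall M\in\mathcal K. \tag{3.1}
$$
Its value function $W$ equals $g$ at stopping states and elsewhere solves
$$
\beta W(x)=\min_{c\in U'}\Big\{\ell(x,c)+\int\big(W(y)-W(x)\big)\,dq_{x,c}\Big\}. \tag{3.2}
$$

**Theorem 3.2.** *Let $\mathcal K$ be a convex cone containing $I$, and let $V\in C(\overline\Omega)$ equal $g$ on $\partial\Omega$. Then $V\in\mathcal Z$ if and only if there are $\varepsilon_k$-chains with $\varepsilon_k\to0$ whose value functions satisfy $\max_{X_k}|W_k-V|\to0$.*

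*Proof.* See Appendix A. ∎

**Remark 3.3.** For $\mathcal K=\mathbb S_{++}(n)$, condition (3.1) bounds the covariance rate by $a+\varepsilon I$. For diagonal curvatures it bounds only the coordinate variances. Local consistency in the sense of [12] requires more: the covariance must match, and the jumps must shrink.

By the last part of Lemma 2.4, these zeros persist under every sampling law carried by $\mathbb R^n\times\mathcal K$. Confining the anchors to $\overline\Omega$ or the curvatures to a band, as in [7], can only add zeros.

### 3.2. The least and greatest zeros for a finite band

**Assumption 3.4.**

(i) $\Omega=\mathbb R^n$, and $f,a,\ell$ are Lipschitz in $x$, uniformly in $c$.

(ii) $\mathcal K$ is compact, and $\alpha_{\min}I\preceq M\preceq\alpha_{\max}I$ on $\mathcal K$, where $\alpha_{\min}>0$.

Define the *price* of a symmetric matrix $Q$ by
$$
\Pi(Q)=\tfrac12\max_{M\in\mathcal K}\operatorname{tr}(MQ).
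$$
Both curvature laws of [7], rotated and diagonal, are covered. For the rotated one,
$$
\Pi(Q)=\tfrac12\big(\alpha_{\max}\operatorname{tr}Q_+-\alpha_{\min}\operatorname{tr}Q_-\big).
$$
Thus extra variance is bought at rate $\alpha_{\max}/2$, and unused variance is sold at rate $\alpha_{\min}/2$.

For $0<h\le1$ and bounded $W$, set
$$
\begin{aligned}
(1+\beta h)\,T_h^-W(x)&=\inf_{c}\inf_Z\big\{h\ell+\mathbb E\,W(x+Z)+\Pi(\mathbb E\,ZZ^\top-ha)\big\},\\
(1+\beta h)\,T_h^+W(x)&=\inf_{c}\sup_Z\big\{h\ell+\mathbb E\,W(x+Z)-\Pi(\mathbb E\,ZZ^\top-ha)\big\}.
\end{aligned} \tag{3.3}
$$
The coefficients are evaluated at $(x,c)$, and $Z$ ranges over finitely supported random vectors with $\mathbb EZ=hf(x,c)$. In the first line the controller chooses and pays for the noise. In the second an opponent does.

Both operators are monotone contractions with factor $(1+\beta h)^{-1}$. The price is always at least $-Ch$, and it is at most $Ch^2$ for $Z=hf$. Hence $\|T_h^\pm0\|_\infty\le Ch$, and the fixed points $V_h^\pm$ are bounded uniformly in $h$.

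**Definition 3.5.** A bounded function $W$ is a *lower barrier* if for every $x$ there are $p\in\mathbb R^n$ and $M\in\mathcal K$ with
$$
W(x+z)\ge W(x)+p\cdot z-\tfrac12\|z\|_M^2\quad\forall z\in\mathbb R^n,\qquad F(x,W(x),p,-M)\le0.
$$
An *upper barrier* is defined by reversing both inequalities and changing the sign of the curvature in both places.

**Theorem 3.6.** *Under Assumption 3.4, $\mathcal Z$ has a least element $V^-$ and a greatest element $V^+$, and*
$$
0\le V_h^--V^-\le Ch^{1/3},\qquad 0\le V^+-V_h^+\le Ch^{1/3}\qquad\text{on }\mathbb R^n,
$$
*with $C$ independent of $h$. Moreover, $V^-$ is the greatest lower barrier and $V^+$ is the least upper barrier.*

*Proof.* See Appendix B. ∎

Thus $[V^-(x),V^+(x)]$ is the best enclosure of $V(x)$ that a vanishing penalty can provide.

**Corollary 3.7.** *Suppose also that $a$ is independent of $c$ and that $\alpha_{\max}I\in\mathcal K$. A bounded continuous viscosity solution $V^*$ is the only zero if and only if $a\equiv0$ and $V^*$ has an $\alpha_{\max}$-Lipschitz gradient.*

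*Proof.* If $V^-=V^*=V^+$, then $V^*$ is both a lower and an upper barrier. It is therefore semiconvex and semiconcave with constant $\alpha_{\max}$, which gives the gradient bound. With $p=\nabla V^*(x)$, the barrier inequalities read
$$
G(x,p,M')\le\beta V^*(x)\le G(x,p,-M)
$$
for some $M,M'\in\mathcal K$. Hence $\operatorname{tr}(a(x)(M+M'))\le0$, so $a(x)=0$.

Conversely, the two conditions make $V^*$ a classical solution and a barrier of both kinds, with $M=\alpha_{\max}I$. Thus $V^+\le V^*\le V^-$. ∎

### 3.3. Sharp radius of the zero set

Let $V^0$ be the value function with $a$ replaced by $0$. It is a bounded continuous viscosity solution of $\beta V=G(x,\nabla V,0)$, so $V^0\in\mathcal Z$. Given $L>0$ and $\bar a\ge0$, put $v_1=(L/(\beta\alpha_{\min}))^2$ and
$$
\Theta(v)=\begin{cases}L\sqrt v,&0\le v\le v_1,\\ L\sqrt{v_1}+\frac12\beta\alpha_{\min}(v-v_1),&v\ge v_1,\end{cases}
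$$
$$
R=\max_{s\ge0}\Big\{\int_0^\infty e^{-\beta t}\,\Theta(s+\bar at)\,dt-\tfrac12\alpha_{\max}s\Big\}. \tag{3.4}
$$

**Theorem 3.8.** *Let Assumption 3.4 hold, with $\alpha_{\min}I,\alpha_{\max}I\in\mathcal K$. Suppose that $\operatorname{tr}a\le\bar a$, that $\ell$ is $L$-Lipschitz in $x$, and that $(f(x,c)-f(y,c))\cdot(x-y)\le0$. Then*
$$
\|V-V^0\|_\infty\le R\qquad\text{for all }V\in\mathcal Z.
$$
*The bound is attained in every dimension and for every constant $a$ of trace $\bar a$. Specifically, if $f=0$ and $\ell=L\min\{\|x\|,N\}$ with $N^2>v_1$, then $V^+(0)-V^0(0)=R$.*

*Proof.* See Appendix C. ∎

**Remark 3.9.** Put
$$
R_{\rm band}=\frac{L^2}{2\beta^2\alpha_{\max}},\qquad R_{\rm noise}=\frac{\sqrt\pi}{2}\,\frac{L\sqrt{\bar a}}{\beta^{3/2}}.
$$
Since $\Theta$ is increasing and subadditive, and $0\le\Theta(v)-L\sqrt v\le\frac12\beta\alpha_{\min}v$,
$$
\max\{R_{\rm band},R_{\rm noise}\}\le R\le R_{\rm band}+R_{\rm noise}+\frac{\alpha_{\min}\bar a}{2\beta}.
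$$
Every zero is within $2R$ of the true solution $V^*$. In the extremal example, one of the zeros $V^0,V^+$ is at least $R/2$ away from it. Widening the band removes every term except $R_{\rm noise}$.

## 4. Examples

Both examples are posed on the unit ball, with $f=0$ and no control.

### 4.1. Discounted exit from a ball

Take $a=\sigma^2I$, $\ell=0$, $g=1$, and $\mathcal K=\mathbb S_{++}(n)$. Let $V^*$ be the classical solution, and put $\rho=\beta/(n\sigma^2)$ and $\kappa=1/(1+\rho)$. We claim that
$$
\max\{V(0):V\in\mathcal Z,\ V|_{\partial\Omega}=1\}=\frac1{1+\rho},\qquad\text{whereas}\qquad V^*(0)\le\frac1{\cosh\sqrt{2\rho}}.
$$
For $\rho=50$ these numbers are about $2\times10^{-2}$ and $9\times10^{-5}$. The penalty certifies only a Chebyshev-type bound for an exponentially rare exit.

For the upper bound, suppose $V-\kappa-(1-\kappa)\|y\|^2$ has a positive maximum. It is attained at an interior upper contact $\zeta$ with $V(\zeta)>\kappa$. But (2.1) gives $\beta V(\zeta)\le n\sigma^2(1-\kappa)=\beta\kappa$, a contradiction.

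The bound is attained by $V=\max\{V^*,\kappa\}$. Lower contacts are acceptable because $V\ge0$. An upper contact at which $V=V^*$ is also an upper contact of $V^*$. At any other upper contact $\zeta$, the function $V$ is locally constant, so the touching paraboloid is $\kappa+\frac12\|y-\zeta\|_M^2$. Each eigenline of $M$ through $\zeta$ meets the sphere within distance $1$. Hence $M\succeq2(1-\kappa)I$, and $F\le\beta\kappa-n\sigma^2(1-\kappa)=0$.

Finally, $w(y)=\frac1n\sum_i\cosh(\sqrt{2\beta}\,y_i/\sigma)$ solves the equation and has $w(0)=1$. Convexity of $s\mapsto\cosh\sqrt s$ gives $w\ge\cosh\sqrt{2\rho}$ on the sphere, and comparison gives the bound on $V^*(0)$.

### 4.2. Curvatures of arbitrary signature

Allowing indefinite matrices does not remove the false zeros. Take $a=I$, $V(y)=y_1^4$, and $\ell=\beta V-\frac12\Delta V-\omega$. Here $0\le\omega\le\frac14$ is continuous, not identically zero, and supported in $\{\|y\|<\frac12\}$. Then $V$ is not a solution.

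For a quadratic $\phi$ touching $V$ at $\zeta$, the tested quantity is $F=\omega(\zeta)-\frac12\Delta(\phi-V)(\zeta)$. It has the correct sign if the contact is from below or if $\omega(\zeta)=0$. If $\phi\ge V$ on the ball and $\|\zeta\|<\frac12$, the second difference with step $\frac12e_1$ gives $\partial_{11}(\phi-V)(\zeta)\ge\frac12$, so $F\le0$. Thus $V$ passes every globally touching quadratic test.

## 5. Concluding Remarks

Envelope tests see the drift and a budget for the variance, and a finite curvature band turns that budget into a price. Any further information about the noise must come from elsewhere. In the algorithm of [7], the temporal-difference loss carries such information, so these results do not contradict the experiments reported there.

For bounded domains with confined anchors or a finite band, we have proved only the inclusion in Remark 3.3. We do not claim that the exponent $1/3$ in Theorem 3.6 is optimal.

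## Appendix overview

Appendices A, B, and C prove Theorems 3.2, 3.6, and 3.8. We use Sion's theorem [14] in the following form. On a product of convex subsets of topological vector spaces, one of them compact, $\inf\sup=\sup\inf$ for a real function that is convex and lower semicontinuous in the minimizing variable and concave and upper semicontinuous in the maximizing variable.

## Appendix A. Proof of Theorem 3.2

For a finite nonnegative measure $q$ on $\overline\Omega$, define the residual
$$
r(x,c,q)=\ell(x,c)+\int\big(V(y)-V(x)\big)\,dq-\beta V(x).
$$

**Lemma A.1.** *Let $V\in\mathcal Z$ and $\varepsilon>0$. There is $h>0$ such that, at every $x\in\Omega$ with $\operatorname{dist}(x,\partial\Omega)>\varepsilon$:*

(i) *for some $c\in U$, some $q$ of mass $1/h$ satisfies (3.1) and $r(x,c,q)\le\varepsilon$;*

(ii) *for every $c\in U$, some $q$ of mass $1/h$ satisfies (3.1) and $r(x,c,q)\ge-\varepsilon$.*

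*Proof.* For $(p,M)\in\mathbb R^n\times\mathcal K$, put
$$
\phi(y)=p\cdot(y-x)-\tfrac12\|y-x\|_M^2,\qquad N=1+\|p\|+\tfrac12\operatorname{tr}M,
$$
$$
B(c,q;p,M)=p\cdot f(x,c)-\tfrac12\operatorname{tr}(a(x,c)M)-\int\phi\,dq-\varepsilon(N-1).
$$
Because $\mathcal K$ is a cone, $\sup_{p,M}B$ is $0$ if (3.1) holds and $+\infty$ otherwise.

The function $r+B$ is continuous and concave in $(p,M)$. It is continuous and affine in $((f,a,\ell)(x,c),q)$, which ranges over a compact convex set when $q$ has mass $1/h$ and carries the weak-* topology. By Sion's theorem, (i) follows once $\min_{c,q}(r+B)\le\varepsilon$ for all $(p,M)$.

The minimizing $q$ sits at a minimizer of $V-\phi$. With $d=V(x)-\min(V-\phi)\ge0$, the required inequality is therefore
$$
-F(x,V(x),p,-M)\le d/h+\varepsilon N. \tag{A.1}
$$

The left side is at most $C_1N$, with $C_1$ independent of $x,p,M$. So we may assume $d\le C_1Nh$. For $\eta\in(0,1]$, the polynomial
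$$
\psi=\phi-\tfrac12\eta N\|\cdot-x\|^2
$$
belongs to $\mathcal P$. Lemma 2.4 provides an acceptable lower contact $\zeta$ of $\psi$. Comparing the values of $V-\psi$ at $\zeta$ and at $x$ gives $\frac12\eta N\|\zeta-x\|^2\le d$. Hence
$$
\|\zeta-x\|\le\delta:=\sqrt{2C_1h/\eta},
$$
a bound that does not depend on $(p,M)$.

If $\delta<\varepsilon$, then $\zeta\in\Omega$, and
$$
F\big(\zeta,V(\zeta),\nabla\psi(\zeta),-M-\eta NI\big)\ge0,\qquad \|\nabla\psi(\zeta)-p\|\le3N\delta.
$$
Let $\omega$ be a common modulus of continuity in the state for $V,f,a,\ell$. It follows that
$$
-F(x,V(x),p,-M)\le CN\big(\eta+\delta+\omega(\delta)\big).
$$
Choosing first $\eta$ and then $h$ small proves (A.1), uniformly in $x,p,M$.

For (ii), fix $c$ and apply Sion's theorem to $-r+B$, minimizing over $q$ only. With $d'=\max(V+\phi)-V(x)$, the minimum is
$$
\beta V(x)-H(x,-p,M;c)-d'/h-\varepsilon(N-1).
$$
Since $H\ge G$, it suffices to show that $F(x,V(x),-p,M)\le d'/h+\varepsilon N$. The proof of (A.1) gives this when an upper contact of $\psi$ is used. ∎

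*Proof of Theorem 3.2.* Let $V\in\mathcal Z$ and $\varepsilon>0$. Apply Lemma A.1 with $\varepsilon/2$ to obtain $h$. Choose a finite $\varepsilon$-dense set $X\subset\overline\Omega$ so fine that rounding any measure of mass $1/h$ to nearest points of $X$ changes its residual and its first two moments by at most $\varepsilon/2$. The second moment is measured in operator norm.

At each nonstopping $x\in X$, let $c_x$ be the control from (i). Let $U'$ be a finite $\varepsilon$-dense set containing all the $c_x$. For $c\ne c_x$, use the measure from (ii). For $c=c_x$, use a convex combination of the measures from (i) and (ii) that has $|r|\le\varepsilon/2$. After rounding we have an $\varepsilon$-chain with
$$
\Big|\min_{c\in U'}r(x,c,q_{x,c})\Big|\le\varepsilon
$$
at every nonstopping state. Comparing this with (3.2) at a maximum and at a minimum of $V-W$ gives
$$
\max_X|V-W|\le\max\Big\{\varepsilon/\beta,\ \sup_{\operatorname{dist}(x,\partial\Omega)\le\varepsilon}|V(x)-g(x)|\Big\}.
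$$
The right side tends to zero with $\varepsilon$.

Conversely, suppose the chains exist. Let $\phi\in\mathcal P$ have a unique lower contact $\zeta\in\Omega$. Minimizers $x_k$ of $W_k-\phi$ over $X_k$ converge to $\zeta$, so they are eventually nonstopping. Since $W_k(y)-W_k(x_k)\ge\phi(y)-\phi(x_k)$ on $X_k$, (3.1) and (3.2) give
$$
\beta W_k(x_k)\ge\min_{c\in U_k'}H(x_k,\nabla\phi(x_k),-M;c)-C\varepsilon_k.
$$
In the limit, $\zeta$ is acceptable. For a unique upper contact the inequality is reversed, with $-\phi$ in place of $\phi$. The minimum over $U_k'$ converges to the minimum over $U$ by density. Lemma 2.4 now gives $V\in\mathcal Z$. ∎

## Appendix B. Proof of Theorem 3.6

**Lemma B.1.** *For bounded $W$,*
$$
\begin{aligned}
(1+\beta h)T_h^-W(x)&=\sup\big\{\phi(x)+hG(x,\nabla\phi(x),\nabla^2\phi):\ \phi\in\mathcal P,\ \phi\le W\big\},\\
(1+\beta h)T_h^+W(x)&=\inf\big\{\phi(x)+hG(x,\nabla\phi(x),\nabla^2\phi):\ -\phi\in\mathcal P,\ \phi\ge W\big\}.
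\end{aligned}
$$

*Proof.* Let $\phi\in\mathcal P$ have Hessian $-M$ and satisfy $\phi\le W$. In (3.3), bound $W$ below by $\phi$ and $\Pi(Q)$ below by $\frac12\operatorname{tr}(MQ)$. This proves "$\ge$" in the first formula.

For the reverse inequality, let $\mathcal C$ be the set of triples
$$
(b,Q,t)=\big(\mathbb EZ-hf,\ \ \mathbb EZZ^\top-ha,\ \ h\ell+\mathbb EW(x+Z)\big),
$$
over all $c$ and all finitely supported $Z$. It is convex by Assumption 2.1(ii). The function $e(b)=\inf\{t+\Pi(Q):(b,Q,t)\in\mathcal C\}$ is finite and convex on $\mathbb R^n$, and $e(0)=(1+\beta h)T_h^-W(x)$. Let $p$ be a subgradient of $e$ at $0$. By Sion's theorem,
$$
\begin{aligned}
e(0)&=\inf_{\mathcal C}\max_{M\in\mathcal K}\big\{t+\tfrac12\operatorname{tr}(MQ)-p\cdot b\big\}\\
&=\max_{M\in\mathcal K}\Big\{\inf_z\big[W(x+z)-p\cdot z+\tfrac12\|z\|_M^2\big]+hG(x,p,-M)\Big\}.
\end{aligned}
$$
Take a maximizing $M$, and let $k$ be the inner infimum. Then $\phi(x+z)=k+p\cdot z-\frac12\|z\|_M^2$ lies below $W$ and gives equality.

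For the second formula, fix $c$ and apply the first to $-W$, with control set $\{c\}$ and cost $-\ell$. Then change signs and take the infimum over $c$. ∎

*Proof of Theorem 3.6.* From here on we use only Lemma B.1, the monotonicity of $G$ in $A$, and its growth and Lipschitz bounds. These are preserved by the substitution $W\mapsto-W$, $G(x,p,A)\mapsto-G(x,-p,-A)$, which exchanges the two formulas. It therefore suffices to treat $V^-$. Write $u=V_h^-$. Constants are independent of $h$ and $x$.

*Step 1: supporting paraboloids.* Fix $x$. Choose $\phi\in\mathcal P$ with $\phi\le u$ that is within $h^2$ of the supremum in Lemma B.1. Put $p=\nabla\phi(x)$, $M=-\nabla^2\phi$, and $d=u(x)-\phi(x)\ge0$. Then
$$
d+h\beta u(x)\le hG(x,p,-M)+h^2,
$$
so $d\le Ch(1+\|p\|)$. Also
$$
u(x)-d+\tfrac12p^\top M^{-1}p=\max\phi\le\sup u.
$$
Together these give
$$
\|p\|\le C,\qquad 0\le d\le Ch,\qquad \beta u(x)\le G(x,p,-M)+h. \tag{B.1}
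$$

Since $\phi\le u$ and $u$ is bounded, we obtain $|u(y)-u(x)|\le C(h+\|y-x\|)$. Thus $u$ is within $Ch$ of a $C$-Lipschitz function. Along a sequence $h\to0$, the functions $V_h^-$ converge locally uniformly to a bounded Lipschitz function, which we call $V^-$. At each fixed $x$, pass to a further subsequence along which $(p,M)$ converges. Then (B.1) shows that $V^-$ is a lower barrier.

*Step 2: $V^-$ is a zero.* Suppose a paraboloid touches $V^-$ from above at $x$. It then also touches from above the paraboloid of Definition 3.5. Its gradient at $x$ is therefore $p$, and its Hessian dominates $-M$. By monotonicity of $G$, the contact is acceptable.

Now let $\phi\in\mathcal P$ have a unique lower contact $\zeta$ with $V^-$. Choose $x_h$ minimizing $V_h^--\phi$ to within $h^2$. Since $-\phi$ is coercive and the $V_h^-$ are uniformly bounded, $x_h\to\zeta$ along our sequence. Lemma B.1, applied to $\phi+\inf(V_h^--\phi)$, gives
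$$
\beta V_h^-(x_h)\ge G(x_h,\nabla\phi(x_h),\nabla^2\phi)-h.
$$
So $\zeta$ is acceptable, and $V^-\in\mathcal Z$ by Lemma 2.4.

*Step 3: every $V\in\mathcal Z$ satisfies $u\le V+Ch^{1/3}$.* Put $\eta=h^{1/3}$ and $\delta=\sup((1-\eta)u-V)$. Choose $x$ at which this supremum is attained to within $h$, and take $\phi,p,M$ from Step 1. The polynomial
$$
\psi=(1-\eta)\phi-\tfrac\eta2\|\cdot-x\|_M^2
$$
has Hessian exactly $-M$, so it belongs to $\mathcal P$. Moreover,
$$
(V-\psi)(y)\ge-\delta+\tfrac12\eta\alpha_{\min}\|y-x\|^2\quad\forall y,\qquad (V-\psi)(x)\le-\delta+Ch.
$$
Let $\zeta$ be an acceptable lower contact of $\psi$, given by Lemma 2.4. The last display shows that $\|\zeta-x\|\le C\sqrt{h/\eta}=C\eta$. Consequently,
$$
\|\nabla\psi(\zeta)-p\|\le C\eta,\qquad V(\zeta)\le\psi(\zeta)-\delta+Ch\le u(x)-\delta+C\eta.
$$
Acceptability and (B.1) give
$$
\beta V(\zeta)\ge G(\zeta,\nabla\psi(\zeta),-M)\ge G(x,p,-M)-C\eta\ge\beta u(x)-C\eta.
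$$
Hence $\delta\le C\eta$, and the claim follows because $u$ is bounded.

*Step 4: conclusion.* Letting $h\to0$ in Step 3 shows that $V^-$ is the least zero. Taking $V=V^-$ in Step 3 gives $V_h^-\le V^-+Ch^{1/3}$ for every $h$.

If $W$ is a lower barrier, Lemma B.1 gives $W\le T_h^-W$. Iterating the monotone contraction gives $W\le V_h^-$ for every $h$, and hence $W\le V^-$. The choice $W=V^-$ gives the remaining inequality $V^-\le V_h^-$. ∎

## Appendix C. Proof of Theorem 3.8

**Lemma C.1.** *There is a concave $\psi\in C^1([0,\infty))$ with*
$$
\psi(0)=R,\qquad \alpha_{\min}\le2\psi'\le\alpha_{\max},\qquad \beta\psi(v)\ge L\sqrt v+\bar a\psi'(v).
$$

*Proof.* The function $\Theta$ is concave and is $C^1$ on $(0,\infty)$. It satisfies $\Theta\ge L\sqrt v$ and $\Theta'\ge\beta\alpha_{\min}/2$. Hence $\chi(v)=\int_0^\infty e^{-\beta t}\Theta(v+\bar at)\,dt$ is concave, and for $v>0$,
$$
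\beta\chi=\Theta+\bar a\chi',\qquad \alpha_{\min}/2\le\chi'\le\Theta'/\beta.
$$
Since $\chi'=\alpha_{\min}/2$ on $[v_1,\infty)$, the maximum in (3.4) is attained at some $s\in[0,v_1]$.

If $s=0$, then $\chi'(0+)\le\alpha_{\max}/2$, and we take $\psi=\chi$. Otherwise $\chi'(s)=\alpha_{\max}/2$, and we obtain $\psi$ by replacing $\chi$ on $[0,s]$ with its tangent line at $s$. The function $\beta\psi-\Theta-\bar a\psi'$ vanishes on $[s,\infty)$. On $(0,s)$ its derivative is $\beta\chi'(s)-\Theta'(v)\le0$. It is therefore nonnegative. ∎

*Proof of Theorem 3.8. Upper bound.* Define the bounded function
$$
W(x)=\min_y\{V^0(y)+\psi(\|x-y\|^2)\}\le V^0(x)+R.
$$
Fix $x$ and a minimizer $y$. Put $v=\|x-y\|^2$, $m=2\psi'(v)$, and $p=m(x-y)$. Then $mI\in\mathcal K$. By concavity of $\psi$, the paraboloid
$$
x'\mapsto W(x)+\tfrac m2\big(\|x'-y\|^2-v\big)
$$
touches $W$ globally from above at $x$, with gradient $p$.

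The supersolution property of $V^0$ at the minimizer $y$ gives $\beta V^0(y)\ge G(y,p,0)$. By the hypotheses on the coefficients and Lemma C.1,
$$
G(x,p,mI)\le G(y,p,0)+L\sqrt v+\tfrac12m\bar a\le\beta V^0(y)+\beta\psi(v)=\beta W(x).
$$
So $W$ is an upper barrier, and Theorem 3.6 gives $V^+\le V^0+R$. In the same way, $\max_y\{V^0(y)-\psi(\|x-y\|^2)\}$ is a lower barrier, so $V^-\ge V^0-R$.

*Attainment.* For the stated data, $V^0=\ell/\beta$ and $V^0(0)=0$. Put $w_h(v)=\inf_{\|x\|^2=v}V_h^+(x)$, and let $s\in[0,v_1]$ be the maximizer from Lemma C.1. The opponent in (3.3) uses three moves.

(a) *Buy variance.* At the origin, take $Z=\pm\sqrt s\,e$ with equal probabilities, where $e$ is a unit vector. This gives
$$
(1+\beta h)w_h(0)\ge w_h(s)-\tfrac12\alpha_{\max}s.
$$

(b) *Use exactly the prescribed variance.* Suppose $\bar a>0$, and write $a=\sum_i\lambda_ie_ie_i^\top$ in an orthonormal eigenbasis. Choose $i$ with probability $\lambda_i/\bar a$. Let $Z=\xi e_i$, where $\xi$ has mean zero and takes as values the two roots of $\xi^2+2(x\cdot e_i)\xi=\bar ah$. Then $\mathbb EZZ^\top=ha$ and $\|x+Z\|^2=\|x\|^2+\bar ah$. This is a discrete multidimensional version of the parabolic martingale [6]. For $v\le N^2$ it gives
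$$
(1+\beta h)w_h(v)\ge hL\sqrt v+w_h(v+\bar ah).
$$

(c) *Sell all variance.* For $v\le N^2$, the choice $Z=0$ gives
$$
\beta w_h(v)\ge L\sqrt v+\tfrac12\alpha_{\min}\bar a.
$$

If $\bar a=0$, combine (a) and (c) and let $h\to0$ to obtain $V^+(0)\ge R$.

If $\bar a>0$, use (a), then (b) until $v$ first reaches $[v_1,\infty)$, and then (c). For small $h$, all the values of $v$ involved are below $N^2$. With $t_1=(v_1-s)/\bar a$, Theorem 3.6 yields
$$
V^+(0)\ge\int_0^{t_1}e^{-\beta t}L\sqrt{s+\bar at}\,dt+\frac{e^{-\beta t_1}}{\beta}\Big(L\sqrt{v_1}+\tfrac12\alpha_{\min}\bar a\Big)-\tfrac12\alpha_{\max}s=R.\qquad∎
$$
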